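\documentclass[11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\En}{\mathcal E}
\newcommand{\K}{\mathcal K}
\newcommand{\bth}{\boldsymbol\theta}

\title[Global synchronization from the degree sequence]{Global synchronization from the degree sequence: the case of small Erd\H{o}s--Gallai differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A graph is second-order globally synchronizing if its Kuramoto energy has no second-order stationary points other than the synchronized states. Wu and Brandes proved this property for connected threshold graphs, whose principal Erd\H{o}s--Gallai inequalities are all equalities. We ask how much slack these inequalities may have before the degree sequence stops forcing synchronization, and show that the answer is quadratic. There is a very small absolute constant $\eps>0$ such that a graph without isolated vertices is second-order globally synchronizing whenever its $k$th inequality has slack at most $\eps k^2$, for all $k$ between the minimum degree and the $h$-index. Slack $k^2$ does not suffice. The condition holds for connected threshold graphs and for nearly complete graphs, and it permits arbitrary induced subgraphs and arbitrarily poor expansion. We also prove a version for a dense core with a nearly threshold periphery of much smaller degrees. There the degrees in the core need only be at least $\mu$ times its size, for a fixed $\mu>3/4$, and the constant $3/4$ is optimal. The proof unwraps the phases scale by scale and uses two inductions that run in opposite directions.
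\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Whether identical coupled oscillators fall into step depends on the network that joins them. The standard setting for this question is the homogeneous Kuramoto model \cite{Kur75}. On a graph $G$ with vertex set $V=\{1,\dots,n\}$ and adjacency matrix $A$, it reads
\begin{equation}\label{eq:kuramoto}
\frac{d\theta_v}{dt}=\sum_{u\in V}A_{uv}\sin(\theta_u-\theta_v),\qquad v\in V.
\end{equation}
This is the gradient flow of the energy
\[
E_G(\bth)=\sum_{uv\in G}\bigl(1-\cos(\theta_u-\theta_v)\bigr),
\]
where the sum runs over the edges. A state is \emph{synchronized} if all its phases agree modulo $2\pi$.

\begin{definition}
The graph $G$ is \emph{globally synchronizing} if almost every trajectory of \eqref{eq:kuramoto} tends to a synchronized state. It is \emph{second-order globally synchronizing} if every second-order stationary point, that is, every $\bth$ with $\nabla E_G(\bth)=0$ and $\nabla^2E_G(\bth)\succeq0$, is synchronized.
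\end{definition}

The second property implies the first \cite[Lemma A.1]{GLPR25}. Wu and Brandes \cite{WB25} proved it for connected \emph{threshold graphs}, the graphs built by repeatedly adding an isolated or a dominating vertex. They pointed out that threshold degree sequences are maximal in the majorization order. They contrasted this with the nearly constant degree sequences of very dense graphs, which synchronize as well.

These two kinds of sequences have something in common. List the degrees as $d_1\ge\dots\ge d_n$, let $h=\max\{k:d_k\ge k\}$ be the \emph{$h$-index}, and consider the \emph{Erd\H{o}s--Gallai differences}
\[
\Delta_k=k(k-1)+\sum_{v>k}\min(k,d_v)-\sum_{v\le k}d_v,\qquad 0\le k\le h.
\]
They are nonnegative for every graph \cite{EG60}, and they all vanish for a threshold graph \cite{HIS81}. Barrus \cite{Bar15,Bar21} has studied them as a measure of distance from threshold sequences. For a dense graph they are small, because
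\begin{equation}\label{eq:dense}
\Delta_k\le k(n-1-d_n).
\end{equation}
This suggests the following question.

\begin{center}
\textbf{Key question.} \emph{How large may the Erd\H{o}s--Gallai differences be\\ if the degree sequence is still to force global synchronization?}
\end{center}

We answer it up to a constant factor.

\subsection{Prior Work and Our Contributions}

Three kinds of deterministic criteria are relevant.

The first concerns the minimum degree and goes back to Taylor \cite{Tay12}; see also \cite{LXB19}. Kassabov, Strogatz and Townsend \cite{KST21} proved that $d_n\ge\frac34(n-1)$ gives second-order global synchronization, and $3/4$ is optimal for that property. For local minima, Lepsveridze and Zhang \cite{LZ26} went below $3/4$. A computer-assisted proof of O'Keeffe \cite{OK26} identifies the critical ratio, both for local minima and for the dynamics, as $0.6929\ldots$

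The second kind is spectral. It includes the expander theorem of Abdalla et al.\ \cite{ABK26}. It also includes the criterion $\lambda_n/\lambda_2<2$, proved for the Laplacian by Rakoto Endor and Waldspurger \cite{RW25} and for all its positive diagonal rescalings by McRae \cite{McR25}.

The third kind is structural. Wu and Brandes extended their theorem to quasi-threshold graphs \cite{WB26}, and Wu \cite{Wu26} showed that connected distance-hereditary graphs have no spurious local minima. These proofs merge exactly synchronized sets along an exact decomposition of the graph. A single induced five-cycle puts a graph outside their scope.

Our condition needs no exact structure. It involves $\Delta_k$ only at those $k$ that occur as degrees or as the $h$-index, and it allows some exceptions.

\begin{definition}
Fix $\eps>0$. A \emph{scale} $k\in\{1,\dots,h\}$ is \emph{tight} if $\Delta_k\le\eps k^2$. The \emph{level} of a vertex $v$ is $\min(d_v,h)$, and $v$ is \emph{loose} if its level is not tight. For $K\ge0$, condition $(\mathrm D_K)$ is the statement
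\[
\text{for every integer $1\le k\le K$, at most $\eps k$ loose vertices have level at most $k$.}
\]
\end{definition}

\begin{theorem}\label{thm:main}
There is an absolute constant $\eps_0>0$ such that, for $0<\eps\le\eps_0$, every graph without isolated vertices that satisfies $(\mathrm D_h)$ is connected and second-order globally synchronizing. In particular, it is globally synchronizing.
\end{theorem}

The proof gives $\eps_0=10^{-16}$, which we have not tried to optimize. The hypothesis resembles Chv\'atal's condition for Hamilton cycles \cite{Chv72}: if many vertices have degree $k$, then the $k$ largest degrees must be nearly as large as possible.

\begin{corollary}\label{cor:main}
A graph $G$ of minimum degree $\delta\ge1$ is second-order globally synchronizing in each of the following cases.
\begin{enumerate}[(a)]
\item $\Delta_k\le\eps_0k^2$ for all $\delta\le k\le h$.
\item $G$ is obtained by deleting edges from a threshold graph $H$. For every $k\ge\delta$, at most $\eps_0k^2/2$ of the deleted edges meet the first $k$ vertices in a fixed ordering of $H$ by nonincreasing degree.
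\end{enumerate}
\end{corollary}

Part (a) contains the theorem of Wu and Brandes on threshold graphs. By \eqref{eq:dense}, it also covers all graphs with $\delta\ge(n-1)/(1+\eps_0)$. When a dense core is well separated in degree from the rest of the graph, this ratio can be brought down to the optimal one.

\begin{theorem}\label{thm:core}
For every $\mu\in(3/4,1]$ there is $\eps>0$ with the following property. Let $G$ have no isolated vertices, and suppose that for some $m\in\{1,\dots,n\}$,
\begin{enumerate}[(i)]
\item $d_m\ge\mu m$;
\item at most $(1+\eps^2)m$ vertices have degree greater than $\eps m$;
\item condition $(\mathrm D_{\eps m})$ holds.
\end{enumerate}
Then $G$ is connected and second-order globally synchronizing.
\end{theorem}

For $m=n$ this is the theorem of \cite{KST21}, apart from its endpoint. In general $n/m$ is unbounded, and almost all edges may meet the low-degree vertices. We do not improve the ratio $0.6929\ldots$ of \cite{OK26}, which concerns the weaker properties.

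The next proposition shows what cannot be relaxed.

\begin{proposition}\label{prop:limits}
\leavevmode
\begin{enumerate}[(a)]
\item For every positive $k\equiv2\pmod 3$ there is a connected $k$-regular graph, with at most $3k$ vertices and $\Delta_k\le k^2$, that is not globally synchronizing.
\item Theorem~\ref{thm:core} is false for every $\mu<3/4$.
\item For every $\tau>0$, some threshold graph has a connected spanning subgraph that keeps at least a $1-\tau$ fraction of the edges at every vertex and is not globally synchronizing.
\end{enumerate}
\end{proposition}

We draw three conclusions.

\medskip\noindent
(1) Quadratic slack is the right order. By Proposition~\ref{prop:limits}(a), both the bound $\eps k^2$ and the number $\eps k$ of exceptions are optimal up to constant factors. Part (c) shows that the most obvious common generalization of the dense and threshold theorems, in which each vertex may lose a small fraction of its edges, is false.

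\medskip\noindent
(2) Our theorems reach graphs outside all three kinds of criteria. They cover graphs that simultaneously have minimum degree one, contain any prescribed induced subgraph, and have arbitrarily large condition number under every diagonal rescaling (Remark~\ref{rem:new}).

\medskip\noindent
(3) With errors present, we cannot grow an exactly synchronized set as in \cite{WB25}. Instead, an ascending induction shows that the $k$ vertices of largest degree are nearly aligned at every tight scale $k$. The main point is to stop errors from accumulating over an unbounded number of scales. We do this by lifting the phases to real numbers along a moving reference angle. A descending induction then shows that the total energy is $O(\eps k^2)$ for smaller and smaller $k$, until it is zero.

\subsection{Structure of the paper}
Sections~\ref{sec:degrees} and~\ref{sec:kuramoto} collect preliminaries on degree sequences and on stationary points. Section~\ref{sec:primitives} proves the estimates used at one scale. Section~\ref{sec:main} proves the two theorems, and Section~\ref{sec:limits} gives the counterexamples. Open problems are in Section~\ref{sec:summary}.

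\subsection{Notation}
Graphs are simple and have no isolated vertices. We write $N(v)$ and $N[v]$ for the open and closed neighborhoods, and $e(U)$ for the number of edges inside $U$. The phasor of $v$ is $z_v=e^{i\theta_v}$, and $z(U)=\sum_{v\in U}z_v$. The distance from $t$ to $2\pi\mathbb Z$ is $\|t\|$. For real $s,t$ and nonzero complex $x,y$ we use
\begin{equation}\label{eq:elem}
\|t\|^2\le5(1-\cos t),\qquad \|s-t\|\le2|e^{is}-e^{it}|,\qquad
\Bigl|\frac x{|x|}-\frac y{|y|}\Bigr|\le\frac{2|x-y|}{|y|}.
\end{equation}
Constants implied by $O(\cdot)$ are absolute.

\section{Preliminaries on Degree Sequences}\label{sec:degrees}

\subsection{Differences Count Defects}
For $0\le k\le h$, partition $V$ into
\[
T_k=\{1,\dots,k\},\qquad Q_k=\{v>k:d_v\le k\},\qquad P_k=\{v>k:d_v>k\}.
\]
Every $v\le h$ has degree at least $h$, so $Q_k=\{v>h:d_v\le k\}$. Thus $T_k$ and $Q_k$ grow with $k$. Also $P_0=V$ and $P_h=\emptyset$.

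A \emph{$k$-defect} is a pair of distinct vertices of one of two types:
\begin{itemize}
\item a non-edge with one end in $T_k$ and the other outside $Q_k$;
\item an edge with one end in $Q_k$ and the other outside $T_k$.
\end{itemize}
Put
\[
r_k(v)=\begin{cases}k-1-|N(v)\cap T_k|,&v\le k,\\ \min(k,d_v)-|N(v)\cap T_k|,&v>k.\end{cases}
\]
Then $r_k(v)=|T_k\setminus N[v]|$ whenever $d_v\ge k$, and $r_k(v)=|N(v)\setminus T_k|$ for $v\in Q_k$. The following count is known; see \cite[Lemma 3.5]{Bar15}.

\begin{lemma}\label{lem:defects}
We have $\Delta_k=\sum_v r_k(v)$. In particular, there are at most $\Delta_k$ $k$-defects.
\end{lemma}

\begin{proof}
Use $\sum_v|N(v)\cap T_k|=\sum_{j\le k}d_j$. Each $k$-defect is counted in $r_k(v)$ for at least one of its ends $v$.
\end{proof}

\subsection{Graphs That Satisfy the Condition}

\begin{proof}[Proof of Corollary~\ref{cor:main}, given Theorem~\ref{thm:main}]
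All levels lie between $\delta$ and $h$, so in case (a) no vertex is loose.

For (b), consider any partition $V=T\sqcup Q\sqcup P$ with $|T|=k\le h$, and put
\[
D=k(k-1)+k|P|+\sum_{v\in Q}d_v-\sum_{v\in T}d_v .
\]
Then
\[
D\ge k(k-1)+\sum_{v\in V}\min(k,d_v)-\sum_{v\in T}\bigl(d_v+\min(k,d_v)\bigr)\ge\Delta_k,
\]
with equality for $(T_k,Q_k,P_k)$. Now let $\delta\le k\le h(G)$. Since $h(G)\le h(H)$, we may take the partition $(T_k,Q_k,P_k)$ of $H$, for which $D=0$ in $H$. Deleting an edge raises $D$ by at most $2$, and only if the edge meets $T$. Hence $\Delta_k(G)\le\eps_0k^2$, and (a) applies.
\end{proof}

\begin{remark}\label{rem:new}
Let $F$ be any graph. Take a clique on $\{1,\dots,M\}$ and attach $M^2$ leaves to vertex $1$, which gives a threshold graph. Delete edges among the last $|V(F)|$ clique vertices so that they induce $F$. For large $M$, Corollary~\ref{cor:main}(b) applies. If $F$ is a five-cycle, the graph is not distance-hereditary.

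The cut around $\{2,\dots,M\}$ has $M-1$ edges, and the degrees on each side sum to at least $M^2/2$. So the normalized Laplacian $\mathcal L$ has $\lambda_2(\mathcal L)\le4/M$. Let $L$ be the Laplacian, let $\Lambda$ be positive diagonal, and put $L_\Lambda=\Lambda^{-1/2}L\Lambda^{-1/2}$. Since $d_v\le\lambda_n(L_\Lambda)\Lambda_{vv}$, the min-max principle gives $\lambda_n(L_\Lambda)/\lambda_2(L_\Lambda)\ge1/\lambda_2(\mathcal L)\ge M/4$.
\end{remark}

\section{Preliminaries on the Kuramoto Model}\label{sec:kuramoto}

From here to the end of Section~\ref{sec:main}, $\bth$ is a second-order stationary point and $\En=E_G(\bth)$. Thus
\begin{equation}\label{eq:sosp}
\sum_{u\in N(v)}\sin(\theta_u-\theta_v)=0\quad(v\in V),\qquad
\sum_{uv\in G}\cos(\theta_u-\theta_v)|\xi_u-\xi_v|^2\ge0\quad(\xi\in\mathbb C^n).
\end{equation}
Complex $\xi$ are allowed because the real and imaginary parts can be tested separately.

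\subsection{Three Consequences of Stationarity}
Write $y_v=z(N[v])$. For $x\in\mathbb R^n$, put
\[
B_{uv}(x)=(x_u-x_v)\sin(\theta_u-\theta_v)-\cos(\theta_u-\theta_v)\bigl(1-\cos(x_u-x_v)\bigr).
\]
Part (a) below is the cut condition used in \cite{WB25,Wu26}. Testing the Hessian against the phasors, as in (b) and (c), is standard for dense graphs \cite{LXB19,KST21}.

\begin{lemma}\label{lem:tests}
\leavevmode
\begin{enumerate}[(a)]
\item For $X\subseteq V$, the number $\sum_{u\in X,\,v\notin X}A_{uv}\bar z_uz_v$ is real and nonnegative. In particular, $y_v\ne0$ and $z_v=y_v/|y_v|$.
\item For $U\subseteq V$, we have $\sum_{v\in U}|y_v|\ge\sum_{v\in U}\sum_{u\in N[v]\cap U}\cos^2(\theta_u-\theta_v)$.
\item For $x\in\mathbb R^n$, we have $\sum_{uv\in G}B_{uv}(x)\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), sum the first-order conditions over $X$, and take $\xi$ to be the indicator of $X$. The last assertion is the case $X=\{v\}$.

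For (b), take $\xi_v=z_v$ on $U$ and $\xi_v=0$ elsewhere, and use $|y_v|=\sum_{u\in N[v]}\cos(\theta_u-\theta_v)$.

In (c), the sine terms add up to $\langle\nabla E_G(\bth),x\rangle=0$. The other terms add up to $-\frac12$ times the form in \eqref{eq:sosp} at $\xi_v=e^{ix_v}$.
\end{proof}

\subsection{Lifted Phases}
If $x_u\equiv\theta_u$ and $x_v\equiv\theta_v$ modulo $2\pi$, then
\begin{equation}\label{eq:Bg}
B_{uv}(x)=\tfrac12\bigl(1-\cos(\theta_u-\theta_v)\bigr)+g(x_u-x_v),
\end{equation}
where
\[
g(t)=\tfrac12(1-\cos t)+(t-\sin t)\sin t.
\]
The function $g$ is even and satisfies $|g(t)|\le|t|+2$. It stays positive slightly beyond $\pi$, which will leave room for a moving reference angle.

\begin{lemma}\label{lem:g}
We have $g(t)\ge0$ for $|t|\le\pi+\frac14$. If $\frac16\le|\beta|\le\pi+\frac16$, then
\[
g(\beta+t)\ge\tfrac1{600}-100|t|\qquad\text{for all }t\in\mathbb R.
\]
\end{lemma}

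\begin{proof}
On $[0,\pi]$ we have $g(t)\ge\sin^2(t/2)$. For $0\le s\le\frac14$,
\[
g(\pi+s)=\tfrac12(1+\cos s)-(\pi+s+\sin s)\sin s\ge\tfrac{63}{64}-\tfrac14\bigl(\pi+\tfrac12\bigr)>0.07.
\]
This proves the first claim. As $\sin^2(\frac1{24})>\frac1{600}$, it also gives $g\ge\frac1{600}$ on $[\frac1{12},\pi+\frac14]$. The second claim follows when $|t|\le\frac1{12}$. For $|t|>\frac1{12}$, we have $g(\beta+t)\ge-6-|t|\ge\frac1{600}-100|t|$.
\end{proof}

\section{Approximate Synchronization Primitives}\label{sec:primitives}

Fix $0<\eps\le10^{-16}$, and let $\K$ be the set of tight scales. Write $z(T_k)=R_ke^{i\psi_k}$ with $R_k\ge0$, so that
\[
k-R_k=\sum_{j\le k}\bigl(1-\cos(\theta_j-\psi_k)\bigr).
\]
Call a scale $k$ \emph{coherent} if $k-R_k\le10^{-13}k$. By \eqref{eq:elem} and the Cauchy--Schwarz inequality, a coherent scale satisfies
\begin{equation}\label{eq:coherent}
\sum_{j\le k}\|\theta_j-\psi_k\|\le\eta k,\qquad\text{where }\eta=8\cdot10^{-7}.
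\end{equation}

\subsection{From One Tight Scale to the Next}
The next two lemmas are approximate versions of the two lemmas that form the synchronous pendant extension of Wu and Brandes \cite{WB25}.

\begin{lemma}\label{lem:align}
If $a\in\K$ and $R_a\ge a/2$, then $|z(P_a)-\rho e^{i\psi_a}|\le2\eps a$ for some $\rho\ge0$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:tests}(a) to $X=T_a\cup Q_a$, and call the resulting nonnegative number $c$. It differs from $\overline{z(T_a)}\,z(P_a)$ only by terms indexed by $a$-defects. Hence $|R_ae^{-i\psi_a}z(P_a)-c|\le\eps a^2$. Divide by $R_a$.
\end{proof}

For consecutive elements $a<b$ of $\K\cup\{0\}$, we use the partition
\begin{equation}\label{eq:LW}
V=L\sqcup W\sqcup Q_a,\qquad L=\{v:d_v\ge b\},\qquad W=\{v:a<d_v<b\}.
\end{equation}
Here $T_b\subseteq L$. Every vertex of $W$ is loose, so $(\mathrm D_b)$ gives $|W|\le\eps b$.

\begin{lemma}\label{lem:extend}
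Let $a<b$ be consecutive in $\K\cup\{0\}$. Assume $(\mathrm D_b)$ and $R_a\ge a/2$. Then
\[
b-R_b\le a-R_a+60\eps b.
\]
If $a>0$, then also $\|\psi_a-\psi_b\|\le540\eps$.
\end{lemma}

\begin{proof}
Put $U=T_b\setminus T_a$ and $F=z(L)$.

\emph{Step A: the vertices of $U$ feel nearly the same field.} For $j\in U$,
\[
|y_j-F|\le|L\setminus N[j]|+|W|+|N(j)\cap Q_a|.
\]
Summing and using Lemma~\ref{lem:defects} at the scales $b$ and $a$ gives
\begin{equation}\label{eq:twins}
\sum_{j\in U}|y_j-F|\le\Delta_b+\eps b^2+\Delta_a\le3\eps b^2.
\end{equation}
If $a>0$, then $F=z(T_a)+z(P_a)-z(W)$, so Lemma~\ref{lem:align} gives
\begin{equation}\label{eq:ray}
|F-(R_a+\rho)e^{i\psi_a}|\le3\eps b\qquad\text{for some }\rho\ge0.
\end{equation}

\emph{Step B: $|F|\ge b/5$.} If $a\ge b/2$, this follows from \eqref{eq:ray}. Otherwise $|U|>b/2$. We have
\[
\sum_{u,v\in U}\cos^2(\theta_u-\theta_v)=\tfrac12|U|^2+\tfrac12\Bigl|\sum_{v\in U}z_v^2\Bigr|^2\ge\tfrac12|U|^2.
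\]
At most $\Delta_b$ ordered pairs of distinct vertices of $U$ are nonadjacent. So Lemma~\ref{lem:tests}(b) and \eqref{eq:twins} yield $|U||F|\ge\frac12|U|^2-4\eps b^2$. Hence $|F|\ge b/4-8\eps b\ge b/5$.

\emph{Step C: alignment.} Let $\zeta=F/|F|$. Since $z_j=y_j/|y_j|$, inequalities \eqref{eq:elem} and \eqref{eq:twins} give $\sum_{j\in U}|z_j-\zeta|\le30\eps b$. If $a>0$, then \eqref{eq:ray} likewise gives $|e^{i\psi_a}-\zeta|\le30\eps$. Therefore
\[
|z(T_b)-(R_a+b-a)\zeta|\le60\eps b,
\]
which proves the first claim. As $R_a+b-a\ge b/2$, it also gives $|e^{i\psi_b}-\zeta|\le240\eps$. The second claim now follows from \eqref{eq:elem}.
\end{proof}

Iterating this lemma would lose $60\eps b$ at every step. The rest of this section shows that the loss can be repaired after each step.

\subsection{Unwrapping the Phases}\label{sec:unwrap}
Fix $k\in\K$, and assume that all tight scales up to $k$ are coherent. Put $k_0=k$. Let $k_{p+1}$ be the largest tight scale not exceeding $k_p/2$, for as long as one exists. Thus $k_p\le2^{-p}k$.

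The \emph{depth} $p(v)$ of $v\in T_k\cup Q_k$ is the largest $p$ with $v\in T_{k_p}\cup Q_{k_p}$. Vertices of $P_k$ have depth $0$. By the choice of the scales,
\begin{equation}\label{eq:depth}
k_{p(v)}/2<d_v\le k_{p(v)}\qquad\text{if $v\in Q_k$ is not loose.}
\end{equation}
Choose real numbers $\alpha_p\equiv\psi_{k_p}$ and $\varphi_v\equiv\theta_v$ modulo $2\pi$ such that
\[
|\alpha_{p+1}-\alpha_p|\le\pi,\qquad|\varphi_v-\alpha_{p(v)}|\le\pi.
\]

\begin{lemma}\label{lem:lift}
For every $p$, we have $S_p:=\sum_{j\le k_p}|\varphi_j-\alpha_p|\le5\eta k_p$.
\end{lemma}

\begin{proof}
By \eqref{eq:coherent}, the vertices of depth exactly $p$ contribute at most $\eta k_p$. This settles the last scale. For any other scale, sum the inequality
\[
|\alpha_{p+1}-\alpha_p|\le\|\theta_j-\alpha_p\|+\|\theta_j-\alpha_{p+1}\|
\]
over $j\le k_{p+1}$. This gives $k_{p+1}|\alpha_{p+1}-\alpha_p|\le\frac32\eta k_p$. Hence $S_p\le S_{p+1}+\frac52\eta k_p$, and the claim follows by downward induction on $p$.
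\end{proof}

\begin{lemma}\label{lem:row}
Let $|\omega-\alpha_p|\le\pi$, let $w_j\in[0,1]$ for $j\le k_p$, and put
\[
\Gamma=\sum_{j\le k_p}w_j\,g(\varphi_j-\omega).
\]
If $\Gamma<0$, then there is $q\ge p$ with $\sum_{j\le k_q}w_j<k_q/4$ and $\Gamma\ge-k_q$.
\end{lemma}

\begin{proof}
If $|\alpha_{p(j)}-\omega|\le\frac16$, the term of $j$ is nonnegative by Lemma~\ref{lem:g}. So there is a least $q\ge p$ for which $\beta=\alpha_q-\omega$ has $|\beta|>\frac16$, and all terms with $j>k_q$ are nonnegative. Moreover $|\beta|\le\pi+\frac16$, by hypothesis if $q=p$ and by minimality if $q>p$. Lemmas~\ref{lem:g} and~\ref{lem:lift} give
\[
\Gamma\ge\frac1{600}\sum_{j\le k_q}w_j-100S_q\ge\frac1{600}\Bigl(\sum_{j\le k_q}w_j-\frac{k_q}4\Bigr),
\]
because $500\eta<1/2400$. Both conclusions follow.
\end{proof}

\subsection{Two Estimates at a Tight Scale}

\begin{proposition}\label{prop:scale}
Let $k\in\K$. Assume $(\mathrm D_k)$, and assume that all tight scales up to $k$ are coherent. Then
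\begin{enumerate}[(a)]
\item $k-R_k\le80\eps k$;
\item $\En\le40\eps k^2+17e(Y)$, where $Y=\{v\in P_k:\|\theta_v-\psi_k\|>\frac14\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use the notation of Section~\ref{sec:unwrap}. Let $G^*$ be the graph on $V$ whose edges are
\begin{enumerate}[(1)]
\item all pairs inside $T_k$;
\item all pairs between $T_k$ and $P_k$;
\item for each $v\in Q_k$, the edges of $G$ from $v$ to $T_{k_{p(v)}}$;
\item the edges of $G$ inside $P_k$.
\end{enumerate}

\emph{Step A: replacing $G$ by $G^*$.} Suppose that $G$ and $G^*$ differ on a pair, and let $p$ be the larger depth of its ends. We claim that the pair is a $k_p$-defect.

If it is an edge of $G^*$ only, it has type (1) or (2). Then one end is in $T_{k_p}$ and the other is outside $Q_k\supseteq Q_{k_p}$. If it is an edge of $G$ only, there are two possibilities. Either it joins $Q_k$ to $Q_k\cup P_k$, or it joins some $v\in Q_k$ to a vertex of $T_k\setminus T_{k_{p(v)}}$, which has smaller depth than $v$. In both cases one end is in $Q_{k_p}$ and the other is outside $T_{k_p}$. This proves the claim.

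Hence there are at most $\eps4^{-p}k^2$ such pairs for each $p$. Let $x\in\mathbb R^n$ satisfy $|x_v-\alpha_{p(v)}|\le\pi$ for all $v$. On such a pair, both $|B_{uv}(x)|$ and $|g(x_u-x_v)|$ are at most $\pi(p+2)+2$. So replacing $G$ by $G^*$ changes the edge sum of either quantity by at most
\begin{equation}\label{eq:replace}
\eps k^2\sum_{p\ge0}\bigl(\pi(p+2)+2\bigr)4^{-p}\le13\eps k^2.
\end{equation}

\emph{Step B: edges of type (1).} For $v\in T_k$, apply Lemma~\ref{lem:row} with $p=p(v)$ and $\omega=\varphi_v$. Give weight $\frac12$ to the vertices of depth $p$ and weight $1$ to the deeper ones. All weights are at least $\frac12$, so $\Gamma\ge0$. Summing over $v$ counts each pair with total weight one, and $g(0)=0$. Therefore
\begin{equation}\label{eq:type1}
\sum_{\text{type (1)}}g(\varphi_u-\varphi_v)\ge0.
\end{equation}

\emph{Step C: edges of type (3).} For $v\in Q_k$, apply Lemma~\ref{lem:row} with $p=p(v)$, $\omega=\varphi_v$ and $w_j=A_{jv}$. Suppose that the sum $\Gamma_v$ is negative, and let $q\ge p$ be the index given by the lemma.

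If $v$ is not loose, then $d_v>k_q/2$ by \eqref{eq:depth}, while $|N(v)\cap T_{k_q}|<k_q/4$. Thus $r_{k_q}(v)>k_q/4$. By Lemma~\ref{lem:defects}, at most $4\eps k_q$ such vertices have index $q$, and each has $\Gamma_v\ge-k_q$.

If $v$ is loose, we use only $\Gamma_v\ge-k_p$. By $(\mathrm D_k)$, at most $\eps k_p$ loose vertices of $Q_k$ have depth $p$. Altogether,
\begin{equation}\label{eq:type3}
\sum_{\text{type (3)}}g(\varphi_u-\varphi_v)\ge-5\eps\sum_pk_p^2\ge-7\eps k^2.
\end{equation}

\emph{Step D: proof of (a).} We treat $P_k$ as a single oscillator. Write $z(P_k)=|z(P_k)|e^{i\omega}$ with $|\omega-\alpha_0|\le\pi$. Put $x_v=\omega$ on $P_k$ and $x_v=\varphi_v$ elsewhere. Edges of type (4) then have $B_{uv}(x)=0$. Since $x$ is constant on $P_k$, the edges of type (2) contribute
\[
\sum_{j\le k}\sum_{v\in P_k}B_{jv}(x)=|z(P_k)|\sum_{j\le k}\Bigl(\tfrac12\bigl(1-\cos(\varphi_j-\omega)\bigr)+g(\varphi_j-\omega)\Bigr).
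\]
This is nonnegative by Lemma~\ref{lem:row} with all weights equal to one. Combining Lemma~\ref{lem:tests}(c) with \eqref{eq:Bg} and \eqref{eq:replace}--\eqref{eq:type3}, we obtain
\[
20\eps k^2\ge\frac12\sum_{u<v\le k}\bigl(1-\cos(\theta_u-\theta_v)\bigr)=\frac{k^2-R_k^2}4\ge\frac{k(k-R_k)}4.
\]

\emph{Step E: proof of (b).} Now take $x=\varphi$. Lemma~\ref{lem:tests}(c) and \eqref{eq:Bg} give
\[
\tfrac12\En+\sum_{uv\in G}g(\varphi_u-\varphi_v)\le0.
\]
For each $v\in P_k$, the edges of type (2) at $v$ have nonnegative $g$-sum, again by Lemma~\ref{lem:row}. An edge of type (4) has both lifts within $\pi$ of $\alpha_0$. Its $g$-value is therefore at least $-(2\pi+2)$, and it is negative only if both ends lie in $Y$. With \eqref{eq:replace}--\eqref{eq:type3}, this yields $\frac12\En\le20\eps k^2+(2\pi+2)e(Y)$.
\end{proof}

\begin{remark}\label{rem:zero}
Part (b) also holds for $k=0$, with an arbitrary angle in place of $\psi_0$. Lift every phase to within $\pi$ of that angle and repeat Step~E. All edges then have type (4).
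\end{remark}

\section{Main Proof: Two Inductions}\label{sec:main}

\subsection{A Prototype with One Scale}
Consider an $h$-regular graph with $n-1=(1+\eps)h$. Here $\Delta_k=\eps hk$, so $h$ is the only tight scale. Lemma~\ref{lem:extend} with $a=0$ shows that $h$ is coherent. Since $P_h$ is empty, Proposition~\ref{prop:scale}(b) gives $\En\le40\eps h^2$.

It follows that only $O(\eps h)$ vertices are far from $\psi_h$. Most edges at these vertices lead to the aligned majority and cost energy, so $e(Y)$ is a small fraction of $\En$. Remark~\ref{rem:zero} then forces $\En=0$. The general proof makes these steps precise and repeats them over all tight scales.

\subsection{The Ascending Induction}

\begin{lemma}\label{lem:up}
If $(\mathrm D_K)$ holds, then every tight scale $k\le K$ satisfies $k-R_k\le80\eps k$. In particular, it is coherent.
\end{lemma}

\begin{proof}
The inequality holds for $k=0$. Let $a<b\le K$ be consecutive in $\K\cup\{0\}$, and suppose that it holds up to $a$. Lemma~\ref{lem:extend} gives $b-R_b\le140\eps b$, so $b$ is coherent. Proposition~\ref{prop:scale}(a) improves the bound to $80\eps b$.
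\end{proof}

\subsection{The Descending Induction}
Put $\lambda=10^{-5}$. The next lemma absorbs the term $e(Y)$. It plays the role that the amplification argument has in \cite{ABK26}.

\begin{lemma}\label{lem:outliers}
Let $a\in\K\cup\{0\}$, and assume $(\mathrm D_a)$. Let $\psi=\psi_a$ if $a>0$, and let $\psi$ be arbitrary if $a=0$. Suppose that $Z=\{v\in P_a:\|\theta_v-\psi\|>\frac18\}$ satisfies
\begin{equation}\label{eq:sparse}
|\{u\in Z:u\ge v\}|\le\lambda d_v\qquad\text{for all }v\in Z.
\end{equation}
Then $\En\le60\eps a^2$. If $a=0$, then moreover $Z=\emptyset$.
\end{lemma}

\begin{proof}
Put $f_v=\max(\|\theta_v-\psi\|-\frac18,0)$ for $v\in V$, and put $\Phi=\sum_{v\in Z}d_vf_v^2$. Call a neighbor $u$ of $v\in Z$ \emph{useful for $v$} if $f_u=0$, or if $u\in Z$ and $u<v$.

By Lemma~\ref{lem:up} and \eqref{eq:coherent}, at most $8\eta a\le\lambda d_v$ vertices $u\in T_a$ have $f_u>0$. Together with \eqref{eq:sparse}, this shows that $v$ has at least $(1-2\lambda)d_v-|N(v)\cap Q_a|$ useful neighbors. For each of them, $f_v\le\|\theta_u-\theta_v\|+f_u$, and hence
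\[
f_v^2\le10\bigl(1-\cos(\theta_u-\theta_v)\bigr)+2f_u^2.
\]
Sum this over all $v\in Z$ and all $u$ useful for $v$. No edge is used twice. By \eqref{eq:sparse}, a vertex $u\in Z$ is useful for at most $\lambda d_u$ vertices. Edges between $Z$ and $Q_a$ are $a$-defects, and $f_v^2\le10$. Thus
\[
(1-2\lambda)\Phi-10\eps a^2\le10\En+2\lambda\Phi,
\]
which gives $\Phi\le20(\En+\eps a^2)$.

The set $Y=\{v\in P_a:\|\theta_v-\psi\|>\frac14\}$ lies in $Z$, and $f_v>\frac18$ on it. Counting each edge inside $Y$ at its end of smaller index, we get
\[
17e(Y)\le17\lambda\sum_{v\in Y}d_v\le17\cdot64\lambda\Phi\le\tfrac14(\En+\eps a^2).
\]
Proposition~\ref{prop:scale}(b), or Remark~\ref{rem:zero}, now gives $\En\le40\eps a^2+\frac14(\En+\eps a^2)$. Hence $\En\le60\eps a^2$. If $a=0$, then $\Phi=0$, so $Z$ is empty.
\end{proof}

\begin{lemma}\label{lem:down}
Let $b\in\K$. If $(\mathrm D_b)$ holds and $\En\le60\eps b^2$, then $\En=0$ and all phases lie within $\frac18$ of a single angle.
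\end{lemma}

\begin{proof}
Let $a$ be the predecessor of $b$ in $\K\cup\{0\}$, and take $L,W$ from \eqref{eq:LW}. By Lemma~\ref{lem:defects},
\[
\sum_{v\in L}\sum_{j\le b}\bigl(1-\cos(\theta_v-\theta_j)\bigr)\le2\En+2\Delta_b\le122\eps b^2.
\]
The inner sum equals $b-R_b\cos(\theta_v-\psi_b)$. Since $b/2\le R_b\le b$ by Lemma~\ref{lem:up}, it is at least $\frac b{10}\|\theta_v-\psi_b\|^2$. Therefore
\[
\sum_{v\in L}\|\theta_v-\psi_b\|^2\le1220\eps b.
\]

Let $\psi=\psi_a$ if $a>0$, and $\psi=\psi_b$ otherwise. Define $Z\subseteq P_a\subseteq L\cup W$ as in Lemma~\ref{lem:outliers}. Lemma~\ref{lem:extend} gives $\|\psi-\psi_b\|\le\frac1{16}$, so
\[
|Z|\le256\cdot1220\eps b+|W|\le\lambda b.
\]
This proves \eqref{eq:sparse} for $v\in Z\cap L$. If $v\in Z\cap W$, then every $u\in Z$ with $u\ge v$ has $a<d_u\le d_v<b$. All such $u$ are loose, so there are at most $\eps d_v$ of them.

Thus Lemma~\ref{lem:outliers} applies. If $a=0$, it gives the conclusion. Otherwise it gives $\En\le60\eps a^2$, and we conclude by induction on $b$.
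\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Take $\eps_0=10^{-16}$. The vertices $1,\dots,h$ all have level $h$, so $(\mathrm D_h)$ forces $h$ to be tight. Since $P_h=\emptyset$, Lemma~\ref{lem:up} and Proposition~\ref{prop:scale}(b) give $\En\le40\eps h^2$. By Lemma~\ref{lem:down}, every second-order stationary point has zero energy and has all its phases in an arc of length $\frac14$.

If $G$ were disconnected, we could place one component at $\pi$ and all other vertices at $0$. This global minimizer would be a second-order stationary point lying in no such arc. So $G$ is connected, and every state of zero energy is synchronized.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:core}}
Here the descent starts from the dense core. Step~A below adapts the order-parameter argument of \cite{KST21} so that it tolerates edges leaving the core.

\begin{proof}
Put $\nu=1-\mu<\frac14$, and let $\eps\le10^{-16}$ be sufficiently small in terms of $\mu$. By (i), $h\ge\mu m>\eps m$. Let $a$ be the largest element of $\K\cup\{0\}$ with $a\le\eps m$. Put
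\[
M=\{a+1,\dots,m\},\qquad s=|M|,\qquad W=P_a\setminus M=\{v>m:d_v>a\}.
\]
The vertices of $W$ with degree at most $\eps m$ are loose, so (ii) and (iii) give $|W|\le2\eps^2m$. For $v\in M$, let $b_v=|N(v)\setminus M|$. Then
\begin{equation}\label{eq:core}
|M\setminus N[v]|\le\nu s+b_v,\qquad\sum_{v\in M}b_v\le m(a+|W|)+\Delta_a=O(\eps s^2).
\end{equation}
Rotate the state so that $z(M)=\rho s$ with $0\le\rho\le1$, and let $\sigma=\frac1s\sum_{v\in M}\sin^2\theta_v$. Write $c_{uv}=\cos(\theta_u-\theta_v)$. Let $\sum'$ denote the sum over ordered pairs $(v,u)\in M^2$ with $u\notin N[v]$.

\emph{Step A: $\rho^2>\frac12$.} We have $\sum_{v\in M}|y_v|=\rho^2s^2-\sum'c_{uv}+O(\eps s^2)$. Expanding the cosine gives $\sum_{u,v\in M}c_{uv}^2\ge(\sigma^2+(1-\sigma)^2)s^2$. Since $c-c^2\ge-2|c|$ for $|c|\le1$, Lemma~\ref{lem:tests}(b) yields
\begin{equation}\label{eq:rho}
\rho^2s^2\ge\bigl(\sigma^2+(1-\sigma)^2\bigr)s^2-2{\sum}'|c_{uv}|-O(\eps s^2).
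\end{equation}
The first-order condition at $v\in M$ gives
\[
\sum_{u\in M\setminus N[v]}\sin(\theta_v-\theta_u)=\rho s\sin\theta_v+O(b_v).
\]
For $t_v=8\rho\sin\theta_v$, the Cauchy--Schwarz inequality gives
\[
2|c_{uv}|+t_v\sin(\theta_v-\theta_u)\le\sqrt{4+t_v^2}\le2+t_v^2/4.
\]
Summing and using \eqref{eq:core}, we find
\[
2{\sum}'|c_{uv}|\le\bigl(2\nu+(16\nu-8)\rho^2\sigma+O(\eps)\bigr)s^2\le\bigl(2\nu-4\rho^2\sigma+O(\eps)\bigr)s^2.
\]
Insert this into \eqref{eq:rho}. As $2\nu+O(\eps)<\frac12$, we obtain
\[
\rho^2(1-4\sigma)>\tfrac12(1-2\sigma)^2\ge\max\bigl(0,\tfrac12(1-4\sigma)\bigr).
\]
Hence $1-4\sigma>0$ and $\rho^2>\frac12$.

\emph{Step B: $1-\rho=O(\eps)$.} Let $M'=\{v\in M:b_v\le s/5\}$, so that $|M\setminus M'|=O(\eps s)$. For $v\in M'$,
\[
|y_v-\rho s|\le\nu s+2b_v\le0.65s<\rho s,
\]
and therefore $\cos\theta_v>0$. For $v\in M'$, let $x_v$ be the representative of $\theta_v$ in $(-\frac\pi2,\frac\pi2)$. Let $x_v=0$ elsewhere.

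Edges inside $M'$ have $B_{uv}(x)\ge\frac12(1-c_{uv})$. There are $O(\eps s^2)$ edges with exactly one end in $M'$, each with $B_{uv}(x)=O(1)$. All other edges have $B_{uv}(x)=0$. By Lemma~\ref{lem:tests}(c), the edges inside $M'$ carry energy $O(\eps s^2)$, and hence so do the edges inside $M$. Using \eqref{eq:core} and $\sum_{v\in M}|z_v-\rho|^2=(1-\rho^2)s$, we get
\begin{align*}
2(1-\rho^2)s^2=\sum_{u,v\in M}|z_u-z_v|^2
&\le4\sum_{v\in M}|M\setminus N[v]|\,|z_v-\rho|^2+O(\eps s^2)\\
&\le4\nu(1-\rho^2)s^2+O(\eps s^2).
\end{align*}
Thus $1-\rho=O(\eps)$, and $\sum_{v\in M}\|\theta_v\|^2=O(\eps s)$.

\emph{Step C: the descent.} If $a=0$, put $\psi=0$. Otherwise put $\psi=\psi_a$. In that case $z(P_a)=s+O(\eps s)$, so Lemmas~\ref{lem:up} and~\ref{lem:align} give $\|\psi\|=O(\eps)$. In both cases, the set $Z$ of Lemma~\ref{lem:outliers} has size $O(\eps m)$.

This verifies \eqref{eq:sparse} for $v\in Z\cap M$. For $v\in Z\cap W$ with $d_v>\eps m$, the left side of \eqref{eq:sparse} is at most $|W|\le2\eps d_v$. For the remaining $v\in Z\cap W$, it is at most $\eps d_v$ by (iii).

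Apply Lemma~\ref{lem:outliers}, followed by Lemma~\ref{lem:down} if $a>0$. We find that $\En=0$ and that all phases lie in an arc of length $\frac14$. The proof ends as for Theorem~\ref{thm:main}.
\end{proof}

\section{Limits of the Degree Condition}\label{sec:limits}

Suppose that an equilibrium on a connected graph has $\cos(\theta_u-\theta_v)>0$ on every edge. Then its Hessian is positive definite modulo rotations, so its rotation orbit attracts an open set. If the equilibrium is not synchronized, the graph is not globally synchronizing.

Let $C_r[K_a]$ be the $r$-cycle with each vertex replaced by a clique of size $a$, and with consecutive cliques completely joined. Placing the $j$th clique at angle $2\pi j/r$ gives an equilibrium. These twisted states are standard examples; see \cite{WSG06,KST21}.

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
(a) Write $k=3a-1$. The graph $C_5[K_a]$ is $k$-regular and has $5a\le3k$ vertices. It has $h=k$ and $\Delta_k=2ak\le k^2$. In its twisted state, every edge has positive cosine.

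(b) The graph $C_4[K_a]$ is regular of degree $h=3a-1$, and $\Delta_h=h(h+1)/3\le h^2/2$. Take $m=n=4a$. Condition (i) holds for large $a$, and (ii) is trivial. Condition (iii) holds for every $\eps$: if $\eps<\frac12$, no level is at most $\eps m$, and otherwise no vertex is loose. In the twisted state, every edge has cosine $0$ or $1$, so the Hessian is positive semidefinite.

(c) Let $M$ be large. For $r=1,\dots,5$, take disjoint sets $U_r$ and $I_r$ with $|U_r|=M^r$ and $|I_r|=M^{11-r}$. Build a threshold graph $H$ by adding $I_5,U_5,I_4,U_4,\dots,I_1,U_1$ in this order. The vertices of each $I_r$ are added as isolated vertices, and those of each $U_r$ as dominating vertices. Up to factors $1+O(1/M)$, the degrees in $H$ are $M^r$ on $I_r$ and $M^{11-r}$ on $U_r$.

Let $G$ consist of all edges between $U_r$ and $I_r$ for each $r$, together with one cycle $u_1u_2u_3u_4u_5$, where $u_r\in U_r$. Then $G$ is connected, and each vertex keeps a $1-O(1/M)$ fraction of its edges. Placing $U_r\cup I_r$ at angle $2\pi r/5$ gives a nonsynchronized equilibrium in which every edge has positive cosine.
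\end{proof}

\section{Summary and Open Problems}\label{sec:summary}

Connected threshold graphs and nearly complete graphs synchronize for a common reason, which can be read off the degree sequence: their Erd\H{o}s--Gallai inequalities are nearly tight. Slack of order $k^2$ in the $k$th inequality can be tolerated at all scales at once, and no larger order can.

The best constant remains open. For Corollary~\ref{cor:main}(a), it lies between $10^{-16}$ and $1/3$, the upper bound coming from $C_4[K_a]$. Is it $1/3$? By \eqref{eq:dense}, this value corresponds exactly to minimum degree $\frac34(n-1)$.

Our condition is sufficient but not necessary. For example, the path on four vertices synchronizes and is determined by its degree sequence, yet all its vertices are loose. It would be interesting to characterize the degree sequences all of whose realizations are second-order globally synchronizing, or to decide whether they can be recognized in polynomial time.

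\end{document}
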